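\documentclass[11pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{Assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vc}{\operatorname{vec}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
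\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\bPsi}{\mathbf{\Psi}}
\newcommand{\bSig}{\mathbf{\Sigma}}
\newcommand{\bGam}{\mathbf{\Gamma}}
\newcommand{\bDel}{\mathbf{\Delta}}
\newcommand{\bal}{\bm{\alpha}}
\newcommand{\bbe}{\bm{\beta}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bet}{\bm{\eta}}
\newcommand{\bze}{\bm{\zeta}}
\newcommand{\LS}{\mathit{LS}}
\newcommand{\PR}{\mathit{PROJ}}

\begin{document}

\title{Exponential Contraction of Signed Thinning and a Short Proof of Asymptotic Normality for Z-MINAR Projection Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} The Z-MINAR(1) model of Cui and Hu describes matrix time series whose entries are integers of either sign. Their main theorem states that the projection estimators of its three parameter matrices are strongly consistent and jointly asymptotically normal, with an explicit covariance matrix. A complete proof must establish ergodicity, finite third moments, and an expansion of the leading singular vectors. This paper gives a short proof that includes all three. When signed thinning is realized by two-sided random walks, one step of the model contracts an exponential function of the difference between two states. This single inequality yields stationarity, ergodicity, the moments, and the merging of trajectories. Two exact identities then yield the singular vector expansion. Apart from elementary probability and linear algebra, only the ergodic theorem and the central limit theorem for stationary martingale differences are used. The proof covers every initial distribution and needs no compact parameter space.

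\vspace{0.3cm}
\noindent\textbf{Keywords:} Matrix time series; Signed thinning; Coupling; Conditional least squares; Nearest Kronecker product

\section{Introduction}

Thinning is the usual substitute for multiplication in autoregressions for counts. The binomial thinning of \citet{SvH} led to the INAR(1) process of \citet{AA} and to its multivariate version \citep{Latour}. \citet{KT} used a signed operator to allow negative values, and \citet{KBM} worked with extended Poisson innovations on $\Z$.

For matrix observations, \citet{CXY} proposed a bilinear autoregression and estimated it by projecting a least squares estimator onto the set of Kronecker products. \citet{XYZ} developed this method for non-negative counts. \citet{CH} joined the two lines of work in the Z-MINAR(1) model. Their main result, Theorem~4.3, gives the strong consistency and joint asymptotic normality of the projection estimators.

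Much of the work behind that result concerns the process itself. The conditional variance grows linearly with the state, so the least squares limit theory needs an ergodic solution with a finite \emph{third} moment. Existing arguments for related models obtain the solution and its moments in several stages. \citet{KT} use Markov chain methods for scalar signed models. For non-negative vectors, \citet{BNP} derive third moments of the stationary law. \citet{KW} reach general moments by separating large and small states, solving a recursion between two moments, and passing to a power of the mean matrix. The closest argument that gives both ergodicity and moments is that of \citet[Theorem~3]{DT}. They obtain the solution from an $L^1$ contraction and a theorem of \citet{WS}. They then obtain moments from a drift lemma, Burkholder's inequality and a perturbation of the spectral radius.

We replace these stages by one inequality. If $F_t$ is the random map that advances the vectorized process, then for a suitable positive vector $\bth$ and some $r<1$,
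\[
\E\, g\bigl(F_t(\bx)-F_t(\by)\bigr)\le r\,g(\bx-\by),\qquad g(\bx)=\exp(\bth^\top|\bx|)-1 .
\]
Its proof is an evaluation of the binomial generating function. Since $g$ vanishes at zero and dominates a multiple of $\|\bx\|^3$, the series that constructs the stationary solution already converges in $L^3$. No separate moment argument remains.

Several ingredients are borrowed. Backward iteration of random maps is classical \citep{DF,WS}, and \citet{KW} also sum geometrically decaying $L^q$ norms. Generating function bounds are standard for branching processes, and \citet[Theorem~4]{DT} combine them with convexity in a drift condition for INGARCH models. Our simplification is to apply such a bound to the \emph{difference} of two signed trajectories. The least squares step is the usual martingale argument \citep{KN}. The Jacobian of the projection is due to \citet[Theorem~2]{CXY}, who linearize the two singular vector equations. We keep the same equations exact, so that they also give consistency and the size of the remainder, without a perturbation theorem. The version of \citet{CH} available to us does not include its announced appendix, so our comparison is with the proofs just described.

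Section~2 presents the model and the contraction inequality. Section~3 defines the estimators, Section~4 states the limit theorems, and Section~5 concludes. Complete proofs are in the Appendix. They use no result of \citet{CH}.

\section{The Z-MINAR(1) model}

Throughout, $N=mn$, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and $\rho(\cdot)$ is the spectral radius. We write $|\bx|$ for the entrywise absolute value and $\one$ for a vector of ones.

\subsection{Definitions}

\begin{definition}
For $\lambda>0$ and $0\le p\le1$, the extended Poisson law $\text{E-Po}(p,\lambda)$ is the law of a Poisson$(\lambda)$ variable multiplied by an independent sign that equals $+1$ with probability $p$. Its variance is $\lambda+4p(1-p)\lambda^2>0$.
\end{definition}

\begin{definition}
Let $\bA=(a_{ik})$ and $\bB=(b_{jl})$ be non-negative matrices of sizes $m\times m$ and $n\times n$, with all $a_{ik}b_{jl}\le1$. For $\mathbf{Y}=(y_{kl})\in\Z^{m\times n}$, signed matrix thinning is given by
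\[
(\bA\circledast_s\mathbf{Y}\circledast_s\bB^\top)_{ij}=\sum_{k,l}\operatorname{sign}(y_{kl})\,\operatorname{Bin}(|y_{kl}|,a_{ik}b_{jl}),
\]
where the binomial variables are independent over all $i,j,k,l$.
\end{definition}

\subsection{Model}

\begin{definition}[\citealp{CH}]\label{def:model}
A Z-MINAR(1) process satisfies
\[
\bX_t=\bA\circledast_s\bX_{t-1}\circledast_s\bB^\top+\mathbf{E}_t .
\]
The entries of $\mathbf{E}_t$ are independent with laws $\text{E-Po}(p_{ij},\lambda_{ij})$. At each time, the innovation and the Bernoulli trials of the thinning are independent of each other and of the past.
\end{definition}

Put $\bx_t=\vc(\bX_t)$, $\be_t=\vc(\mathbf{E}_t)$, $\bC=\E\,\mathbf{E}_t$, $\bSig_E=\Cov(\be_t)$ and $\bPhi=(\phi_{ij})=\bB\otimes\bA$. Then $\bSig_E$ is positive definite and $\rho(\bPhi)=\rho(\bA)\rho(\bB)$.

We realize the Markov chain $(\bx_t)$ as follows. For $t,k\in\Z$ and $1\le i,j\le N$, take independent Bernoulli$(\phi_{ij})$ variables $\xi_{tij}(k)$, independent of the innovations. Define two-sided random walks by
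\[
S_{tij}(0)=0,\qquad S_{tij}(k)-S_{tij}(k-1)=\xi_{tij}(k)\quad(k\in\Z),
\]
and define i.i.d.\ random maps of $\Z^N$ by
\begin{equation}\label{eq:F}
F_t(\bx)=\Bigl(\sum_{j=1}^N S_{tij}(x_j)\Bigr)_{1\le i\le N}+\be_t .
\end{equation}
The variable $S_{tij}(k)$ has the law of $\operatorname{sign}(k)\operatorname{Bin}(|k|,\phi_{ij})$. Hence the recursion $\bx_t=F_t(\bx_{t-1})$ has the transition probabilities of Definition~\ref{def:model}. Consistency and asymptotic normality depend only on the law of $(\bx_t)_{t\ge1}$. We may therefore assume that this recursion holds for $t\ge2$, with $\bx_1$ independent of all the maps. The law of $\bx_1$ is arbitrary.

\subsection{Probabilistic Properties}

\begin{proposition}[Exponential Contraction]\label{prop:contract}
If $\rho(\bPhi)<1$, there are $\bth\in(0,\infty)^N$ and $r\in(0,1)$ such that $g(\bx)=\exp(\bth^\top|\bx|)-1$ satisfies
\begin{equation}\label{eq:contract}
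\E\, g\bigl(F_t(\bx)-F_t(\by)\bigr)\le r\,g(\bx-\by)\qquad\text{for all }\bx,\by\in\Z^N .
\end{equation}
\end{proposition}

\begin{proposition}[Stationarity, Moments and Merging]\label{prop:stat}
If $\rho(\bPhi)<1$, the recursion $\bx_t^*=F_t(\bx_{t-1}^*)$, $t\in\Z$, has a solution of the form $\bx_t^*=f(F_t,F_{t-1},\dots)$, with $f$ measurable and $\E\|\bx_t^*\|^3<\infty$. Almost surely, $\bx_t=\bx_t^*$ for all large $t$.
\end{proposition}

A fixed measurable function of the shifts of an i.i.d.\ sequence is strictly stationary and ergodic, and this applies to $(\bx_t^*)$. The last assertion shows that the stationary law is unique.

\subsection{Vectorized Representation}

Let $\bPsi=[\bPhi,\vc(\bC)]$, $\bz_t=(\bx_t^\top,1)^\top$ and $\bet_t=\bx_t-\bPsi\bz_{t-1}$. Let $\mathcal F_t$ be the history of the process up to time $t$. The summands in \eqref{eq:F} are independent, and $S_{tij}(k)$ has mean $\phi_{ij}k$ and variance $\phi_{ij}(1-\phi_{ij})|k|$. Thus $\E(\bet_t\mid\mathcal F_{t-1})=\zero$ and
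\begin{equation}\label{eq:cond}
\bSig_{U,t-1}:=\Cov(\bet_t\mid\mathcal F_{t-1})
=\bSig_E+\operatorname{diag}\Bigl(\sum_j\phi_{ij}(1-\phi_{ij})|x_{t-1,j}|\Bigr)_{1\le i\le N}.
\end{equation}

\section{Parameter Estimation}

\subsection{Conditional Least Squares Estimation}

From $\bX_1,\dots,\bX_T$ we first compute
\[
\hat{\bPsi}_{\LS}=[\hat{\bPhi}_{\LS},\vc(\hat{\bC}_{\LS})]
=\Bigl(\sum_{t=2}^T\bx_t\bz_{t-1}^\top\Bigr)\Bigl(\sum_{t=2}^T\bz_{t-1}\bz_{t-1}^\top\Bigr)^{-1}.
\]
Set $\hat{\bPsi}_{\LS}=\zero$ if the inverse does not exist. The proof shows that, almost surely, this happens for only finitely many $T$.

\subsection{Projection Estimation Method}

Let $\mathcal G$ be the rearrangement of matrix entries for which $\mathcal G(\bB\otimes\bA)=\vc(\bA)\vc(\bB)^\top$ for all $\bA$ and $\bB$. Let $\mathbf P$ be the permutation matrix with $\vc(\mathcal G(\cdot))=\mathbf P\vc(\cdot)$. A Kronecker product nearest to $\hat{\bPhi}_{\LS}$ is obtained from the largest singular value $d_1$ of $\mathcal G(\hat{\bPhi}_{\LS})$ and corresponding unit left and right singular vectors $\bu_1,\bv_1$ \citep{VL}. The estimators of \citet{CH} are
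\[
\vc(\hat{\bA}_{\PR})=(\bu_1)_+,\qquad
\vc(\hat{\bB}_{\PR})=(d_1\bv_1)_+,\qquad
\hat{\bC}_{\PR}=\hat{\bC}_{\LS},
\]
where $(\cdot)_+$ is the entrywise positive part.

The common sign of $\bu_1$ and $\bv_1$ is left implicit in \citet{CH}. We fix it by $\one^\top\bu_1\ge0$ and break any ties measurably. Some convention is necessary, since with the opposite sign both truncated estimators eventually vanish. Requiring the first entry of $\bu_1$ to be non-negative gives the same estimators for all large $T$.

\section{Theory}

\subsection{Regularity Conditions}

\begin{Assumption}[Stability]\label{as:stab}
$\rho(\bA)\rho(\bB)<1$.
\end{Assumption}

\begin{Assumption}[Positivity and Identifiability]\label{as:pos}
All entries of $\bA$ and $\bB$ are positive, and $\|\bA\|_F=1$.
\end{Assumption}

Both conditions are assumed by \citet{CH}. They also assume a compact parameter space, which we do not need, and finite second moments of the innovations, which the extended Poisson law always has.

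\subsection{Asymptotic Properties of the Estimators}

With expectations taken under the stationary law, define
\[
\bGam=\E(\bz_{t-1}\bz_{t-1}^\top),\qquad
\mathbf H=\bGam\otimes\bI_N,\qquad
\mathbf\Omega=\E\bigl[(\bz_{t-1}\otimes\bI_N)\bSig_{U,t-1}(\bz_{t-1}^\top\otimes\bI_N)\bigr].
\]

\begin{theorem}[Unconstrained Estimator]\label{thm:ls}
Under Assumption~\ref{as:stab}, these matrices are finite and $\mathbf H$ is invertible. For any law of $\bX_1$, we have $\hat{\bPsi}_{\LS}\to\bPsi$ almost surely and
\[
\sqrt T\,\vc(\hat{\bPsi}_{\LS}-\bPsi)\xrightarrow{d}\mathcal N(\zero,\bSig_{\mathit{uncon}}),\qquad
\bSig_{\mathit{uncon}}=\mathbf H^{-1}\mathbf\Omega\mathbf H^{-1}.
\]
\end{theorem}

Put $\bal=\vc(\bA)$, $\bbe=\vc(\bB)$, $\bbe^{(1)}=\bbe/\|\bbe\|$ and $\bQ=\bI_{m^2}-\bal\bal^\top$. The next statement is Theorem~4.3 of \citet{CH}, with an arbitrary initial law allowed.

\begin{theorem}[PROJ Estimators]\label{thm:main}
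Under Assumptions~\ref{as:stab} and~\ref{as:pos}, and for any law of $\bX_1$, the estimators $\hat{\bA}_{\PR}$, $\hat{\bB}_{\PR}$, $\hat{\bC}_{\PR}$ converge almost surely to $\bA$, $\bB$, $\bC$. Moreover,
\[
\sqrt T\begin{pmatrix}\vc(\hat{\bA}_{\PR}-\bA)\\ \vc(\hat{\bB}_{\PR}-\bB)\\ \vc(\hat{\bC}_{\PR}-\bC)\end{pmatrix}
\xrightarrow{d}\mathcal N\bigl(\zero,\ \bJ^*\bSig_{\mathit{uncon}}\bJ^{*\top}\bigr),
\]
where
\[
\bJ^*=\begin{pmatrix}\bJ_{SVD}\mathbf P&\zero\\ \zero&\bI_N\end{pmatrix},\qquad
\bJ_{SVD}=\begin{pmatrix}\|\bB\|_F^{-1}\,\bbe^{(1)\top}\otimes\bQ\\ \bI_{n^2}\otimes\bal^\top\end{pmatrix}.
\]
\end{theorem}

\begin{remark}\label{rem:general}
Both theorems remain true for any i.i.d.\ innovations in $\Z^N$ with a finite third moment and a nonsingular covariance matrix. In particular, the entries of $\mathbf E_t$ may be dependent. The one additional step is given in Appendix~\ref{app:general}.
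\end{remark}

\section{Conclusion}

The limit theory of the Z-MINAR(1) projection estimators rests on two short computations and the standard least squares argument. Inequality \eqref{eq:contract} constructs the stationary process, bounds its moments and removes the initial condition. The identities \eqref{eq:exact} below give consistency of the projection together with its Jacobian. No irreducibility argument, drift criterion, Burkholder inequality or singular vector perturbation theorem is needed. As in the original theorem, the dimensions are fixed and the coefficients are positive. Growing dimensions would require control of $\bth$ and $r$, which we have not attempted.

\appendix
\section{Appendix: Proofs}

We use two classical theorems for a strictly stationary ergodic sequence of random vectors $(\bze_t)$.
\begin{itemize}
\item \emph{Ergodic theorem} \citep[Chapter~6]{Durrett}. If $\E\|\bze_1\|<\infty$, then $T^{-1}\sum_{t=1}^T\bze_t\to\E\bze_1$ almost surely.
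\item \emph{Martingale central limit theorem} (\citealp{Bill}, with the Cram\'er--Wold device). If $\E\|\bze_1\|^2<\infty$ and $\E(\bze_t\mid\bze_s,\ s<t)=\zero$, then $T^{-1/2}\sum_{t=1}^T\bze_t\xrightarrow{d}\mathcal N(\zero,\E\bze_1\bze_1^\top)$.
\end{itemize}

\subsection{Proof of Proposition~\ref{prop:contract}}

The vector $\bw=\sum_{k\ge0}(\bPhi^\top)^k\one$ is finite and positive, and $\bPhi^\top\bw=\bw-\one$. For $\bth=s\bw$ and $s\downarrow0$ we therefore have $\sum_i\phi_{ij}(e^{\theta_i}-1)=\theta_j-s+O(s^2)$. Fix $s>0$ small, and then $r\in(0,1)$, so that
\[
\sum_i\phi_{ij}(e^{\theta_i}-1)\le r\theta_j\qquad\text{for all }j .
\]
Whatever the signs of $x_j$ and $y_j$, the variables $D_{ij}=|S_{tij}(x_j)-S_{tij}(y_j)|$ are independent with laws $\operatorname{Bin}(|x_j-y_j|,\phi_{ij})$. The $i$th entry of $|F_t(\bx)-F_t(\by)|$ is at most $\sum_jD_{ij}$. Hence
\[
\E\, e^{\bth^\top|F_t(\bx)-F_t(\by)|}
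\le\prod_{i,j}\bigl(1+\phi_{ij}(e^{\theta_i}-1)\bigr)^{|x_j-y_j|}
\le e^{r\bth^\top|\bx-\by|}
\le 1+r\,g(\bx-\by).
\]
The second inequality uses $1+v\le e^v$, and the third is the convexity bound $e^{rv}\le 1-r+re^v$. \qed

\subsection{Proof of Proposition~\ref{prop:stat}}

Let $G_{t,k}=F_t\circ\dots\circ F_{t-k+1}$, with $G_{t,0}$ the identity, and let $\bx_t^{(k)}=G_{t,k}(\zero)$. Then $\bx_t^{(k+1)}=G_{t,k}(\be_{t-k})$. The maps are independent, so $k$ conditional applications of \eqref{eq:contract} give
\[
\E\, g\bigl(\bx_t^{(k+1)}-\bx_t^{(k)}\bigr)\le r^k\,\E\, g(\be_0).
\]
Here $\E g(\be_0)<\infty$, because the entries of $|\be_0|$ are independent Poisson variables. Since $g(\bx)\ge(\min_i\theta_i)^3\|\bx\|^3/6$, it follows that
\begin{equation}\label{eq:L3}
\bigl(\E\|\bx_t^{(k+1)}-\bx_t^{(k)}\|^3\bigr)^{1/3}=O(r^{k/3}).
\end{equation}
By Minkowski's inequality, $\sum_k\|\bx_t^{(k+1)}-\bx_t^{(k)}\|$ is in $L^3$, and so it is almost surely finite. The integer vectors $\bx_t^{(k)}$ are thus eventually constant in $k$. Their limit $\bx_t^*$ is in $L^3$ and is a fixed measurable function of $(F_t,F_{t-1},\dots)$. Letting $k\to\infty$ in $\bx_t^{(k+1)}=F_t(\bx_{t-1}^{(k)})$ gives the recursion.

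The pair $(\bx_1,\bx_1^*)$ is independent of $F_2,F_3,\dots$, so \eqref{eq:contract} also gives
\[
\E\Bigl[\sum_{t\ge1}g(\bx_t-\bx_t^*)\Bigm|\bx_1,\bx_1^*\Bigr]\le\frac{g(\bx_1-\bx_1^*)}{1-r}<\infty .
\]
Every nonzero term of the sum is at least $\min_i\theta_i$. Almost surely, there are only finitely many such terms. \qed

\subsection{Proof of Theorem~\ref{thm:ls}}

Put $\bze_t=\bz_{t-1}\otimes\bet_t=\vc(\bet_t\bz_{t-1}^\top)$ and $\bGam_T=T^{-1}\sum_{t=2}^T\bz_{t-1}\bz_{t-1}^\top$. Whenever $\bGam_T$ is invertible,
\begin{equation}\label{eq:ls}
\vc(\hat{\bPsi}_{\LS}-\bPsi)=(\bGam_T^{-1}\otimes\bI_N)\,\frac1T\sum_{t=2}^T\bze_t .
\end{equation}
By Proposition~\ref{prop:stat}, replacing $(\bx_t)$ by $(\bx_t^*)$ almost surely changes only finitely many of the summands $\bze_t$ and $\bz_{t-1}\bz_{t-1}^\top$. The change in either sum tends to zero after division by $\sqrt T$. We may thus take $\bx_t=\bx_t^*$.

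The matrix $\bGam$ is finite. It is positive definite because the Schur complement of its last diagonal entry is $\Cov(\bx_t)$, and $\Cov(\bx_t)\succeq\E\bSig_{U,t-1}\succeq\bSig_E\succ0$ by \eqref{eq:cond}. Since $\bSig_{U,t-1}$ grows at most linearly in $\|\bx_{t-1}\|$, the third moment gives
\[
\E\|\bze_t\|^2=\E\bigl[\|\bz_{t-1}\|^2\operatorname{tr}\bSig_{U,t-1}\bigr]<\infty .
\]
So $(\bze_t)$ is a stationary ergodic martingale difference sequence with finite covariance $\mathbf\Omega$. The ergodic theorem gives $\bGam_T\to\bGam$ and $T^{-1}\sum_t\bze_t\to\zero$ almost surely. The central limit theorem gives $T^{-1/2}\sum_t\bze_t\xrightarrow{d}\mathcal N(\zero,\mathbf\Omega)$. Both conclusions follow from \eqref{eq:ls} and Slutsky's lemma. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Write $\bM=\mathcal G(\hat{\bPhi}_{\LS})=\bal\bbe^\top+\bDel$ and $\varepsilon=\|\bDel\|_F$, so that $\vc(\bDel)=\mathbf P\vc(\hat{\bPhi}_{\LS}-\bPhi)$. Put $\ba=\bu_1$, $\bb=d_1\bv_1$ and $c=\bal^\top\ba$, so that $\ba=c\bal+\bQ\ba$. We first argue deterministically for small $\varepsilon$, with constants depending only on $\bal$ and $\bbe$.

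As $d_1$ is the largest singular value, $\|\bb\|\ge\|\bM^\top\bal\|\ge\|\bbe\|-\varepsilon$. The singular vector equations are $\bb=\bM^\top\ba$ and $\|\bb\|^2\ba=\bM\bb$. Since $\bQ\bal=\zero$, they give
\begin{equation}\label{eq:exact}
\bb=c\bbe+\bDel^\top\ba,\qquad \bQ\ba=\frac{\bQ\bDel\bb}{\|\bb\|^2}.
\end{equation}
The second identity shows that $\bQ\ba=O(\varepsilon)$, so $c^2=1-\|\bQ\ba\|^2=1-O(\varepsilon^2)$. The sign convention reads $0\le\one^\top\ba=c\,\one^\top\bal+O(\varepsilon)$, which excludes $c$ near $-1$. Therefore $c=1+O(\varepsilon^2)$ and $\ba=\bal+\bQ\ba+O(\varepsilon^2)$. Substituting this in the first identity, and the result in the second, gives
\begin{equation}\label{eq:expand}
\bb-\bbe=\bDel^\top\bal+O(\varepsilon^2),\qquad
\ba-\bal=\frac{\bQ\bDel\bbe}{\|\bbe\|^2}+O(\varepsilon^2).
\end{equation}
The linear terms are the two blocks of $\bJ_{SVD}\vc(\bDel)$, because $\bQ\bDel\bbe=(\bbe^\top\otimes\bQ)\vc(\bDel)$ and $\bDel^\top\bal=(\bI_{n^2}\otimes\bal^\top)\vc(\bDel)$.

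By Theorem~\ref{thm:ls}, $\varepsilon\to0$ and $\hat{\bC}_{\PR}\to\bC$ almost surely, and $\varepsilon^2=O_P(T^{-1})$. So \eqref{eq:expand} gives $\ba\to\bal$ and $\bb\to\bbe$ almost surely. The limits have positive entries, so the truncation has no effect for all large $T$. This proves strong consistency, and it shows that
\[
\begin{pmatrix}\vc(\hat{\bA}_{\PR}-\bA)\\ \vc(\hat{\bB}_{\PR}-\bB)\\ \vc(\hat{\bC}_{\PR}-\bC)\end{pmatrix}
=\bJ^*\vc(\hat{\bPsi}_{\LS}-\bPsi)+O_P(T^{-1}).
\]
Multiply by $\sqrt T$ and apply Theorem~\ref{thm:ls}. \qed

\subsection{Proof of Remark~\ref{rem:general}}\label{app:general}

The extended Poisson law was used only to make $\bSig_E$ finite and positive definite and to obtain \eqref{eq:L3}. The innovations cancel in \eqref{eq:contract}, which therefore still holds. For neighbouring points $\bx,\by$ of $\Z^N$, it bounds the $L^3$ norm of $G_{t,k}(\bx)-G_{t,k}(\by)$ by $Kr^{k/3}$, where $K$ depends only on $\bth$. Summing along a shortest lattice path bounds the $L^3$ norm of $G_{t,k}(\bx)-G_{t,k}(\zero)$ by $Kr^{k/3}\,\one^\top|\bx|$ for every $\bx$. Now take $\bx=\be_{t-k}$, which is independent of $G_{t,k}$ and lies in $L^3$. This gives \eqref{eq:L3}. \qed

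\end{document}
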